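# Network-independent bounds on the least core for inter-area reserve exchange with substitutable links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of least core selecting payments for reserve exchange depend on the least core value $\epsilon^*$, whose worst case has been estimated by sampling. We bound it on every network, assuming that areas bid for their links as substitutes and that each regulatory constraint concerns the links of one area. If $V$ is the market surplus and $W$ is the sum of the bilateral gains, then $\epsilon^*\le V(W-V)/(2W)$, and exact stability needs a total payout of at most the harmonic mean of $V$ and $W$. Over all networks, the first bound is best possible whenever $V/W\ge 1/4$, and the second for every ratio $V/W$. The supremum of $\epsilon^*/V$ over these markets lies between $3/8$ and $0.435$.

## 1. Introduction

Neighboring system operators can exchange reserves only if part of their tie-line capacity is withheld from the day-ahead energy market. Karaca, Delikaraoglou, and Kamgarpour [1] proposed an auction for this decision, in which the share withheld on each link is a public choice of its two end areas. The core of this market can be empty, so their payments are selected from the least core [2]. No coalition then gains more than the least core value $\epsilon^*$ by forming its own market.

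Their bounds on unilateral and group manipulation involve a constant $\bar\epsilon$, which must dominate $\epsilon^*$ for all admissible bids. In [1], it is estimated by sampling quadratic bids on three areas. All these bids have nonpositive cross terms: capacity toward one neighbor is worth less once capacity toward another has been secured. This paper asks how much instability such substitutable links permit as the network grows.

Existing bounds for general games deteriorate with the network. The total payout needed for exact stability can be of order $\sqrt n$ times the surplus in superadditive games with $n$ players [3]. For games on graphs, this ratio is bounded in terms of the treewidth [4], and its worst case is unbounded when the treewidth is [5]. Constant ratios are known under further structure. The tight ratio for matching games is $3/2$ [6], but there each player uses only one link. The rounding method of [7], combined with Lemma 2 below, would give the ratio $3$ in our setting.

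We obtain three results for substitutable links under area-level constraints. First, we bound both $\epsilon^*$ and the stabilizing payout by two numbers, the surplus $V$ and the sum $W$ of the bilateral gains. In particular, $\epsilon^*\le W/8$, and the payout is less than $2V$. Second, we show that, over all networks, the payout bound is tight for every ratio $V/W$ and the least core bound is tight for $V/W\ge1/4$. Third, we show that the supremum of $\epsilon^*/V$ lies between $3/8$ and $(\sqrt{13}-1)/6$. Its exact value is not determined here.

## 2. Stability under substitutable links

### 2.1. Market framework

We use the model of [1]. The areas $A$ and links $E$ form a simple connected graph. Let $E_a$ be the links incident to area $a$, and let $E^S$ be the links with both ends in $S\subseteq A$. An allocation $\chi\in[0,1]^E$ gives the share of each link assigned to reserves, and $\chi'$ is the default allocation.

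Area $a$ submits a bid $b_a:\mathbb X_a\to\mathbb R$, where $\chi'_{E_a}\in\mathbb X_a\subseteq[0,1]^{E_a}$ and $b_a(\chi'_{E_a})=0$. The value of a coalition $S$ is

$$
V(S)=\max_\chi\ \sum_{a\in S}b_a(\chi_{E_a})\quad\text{s.t.}\quad \chi_{E_a}\in\mathbb X_a\ \ \forall a\in S,\qquad \chi_e=\chi'_e\ \ \forall e\notin E^S. \tag{1}
$$

We assume that the maxima are attained and that the surplus $V=V(A)$ is positive. The model in [1] also allows arbitrary regulatory constraints. In (1), each such constraint concerns the links of one area and is included in $\mathbb X_a$.

The optimal allocations of disjoint coalitions can be combined. Hence $V(\cdot)$ is superadditive and, being nonnegative, nondecreasing. For an allocation $x$ and a set of links $J$, let $x^J$ agree with $x$ on $J$ and with the default elsewhere.

**Definition 1** (Substitutable links). A market has substitutable links if, for every area $a$ and every $x\in\mathbb X_a$, we have $x^J\in\mathbb X_a$ for all $J\subseteq E_a$, and the set function $J\mapsto b_a(x^J)$ is submodular.

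Such bids may be negative, nonmonotone, or nonconcave. With $\chi'=0$, they include the quadratic bids

$$
b_a(\chi_{E_a})=\sum_{e\in E_a}C_{a,e}(\chi_e-\chi_e^2)+\sum_{\{e,e'\}\subseteq E_a,\ e\ne e'}C_{a,ee'}\,\chi_e\chi_{e'},\qquad C_{a,ee'}\le0, \tag{2}
$$

on $\mathbb X_a=\{0,0.1,\dots,0.4\}^{E_a}$. This is the form used in the case study of [1].

**Definition 2** (Least core value and stabilizing payout). For revealed utilities $u\in\mathbb R^A$, write $u(S)=\sum_{a\in S}u_a$. Define

$$
\begin{aligned}
\epsilon^*&=\min\{\epsilon\ge0\mid \exists u:\ u(A)=V,\ u(S)\ge V(S)-\epsilon\ \ \forall S\subseteq A\},\\
\Lambda&=\min\{u(A)\mid u(S)\ge V(S)\ \ \forall S\subseteq A\}.
\end{aligned}
$$

The first quantity keeps strong budget balance and relaxes stability. The second keeps stability and requires the subsidy $\Lambda-V$, known as the cost of stability [3].

**Definition 3** (Bilateral gains). The bilateral gain of a link $e=(a,a')$ is $w_e=V(\{a,a'\})$. We write $W=\sum_{e\in E}w_e$.

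Each $w_e$ is found by optimizing over a single variable.

### 2.2. Bounds from the bilateral gains

**Theorem 1.** *In every market (1) with substitutable links, $V\le W$ and*

$$
\epsilon^*\le\frac{V(W-V)}{2W},\qquad \Lambda\le\frac{2VW}{V+W}.
$$

Two standard lemmas prepare the proof. The first is the duality behind the Bondareva–Shapley theorem [11]. Call a random coalition $\mathbf S$ *$p$-balanced* if it contains each area with probability $p\in(0,1]$.

**Lemma 1.** *We have $\epsilon^*=\max\,(\mathbb EV(\mathbf S)-pV)$ and $\Lambda=\max\,\mathbb EV(\mathbf S)/p$, where the maxima range over all $p$ and all $p$-balanced $\mathbf S$.*

*Proof.* In the program for $\epsilon^*$, the constraint for $S=A$ already implies $\epsilon\ge0$. The dual therefore maximizes $\sum_S\mu_SV(S)-pV$ subject to $\mu\ge0$, $\sum_S\mu_S=1$, and $\sum_{S\ni a}\mu_S=p$ for all $a$. The case $p=0$ has the same value as $p=1$.

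The dual for $\Lambda$ maximizes $\sum_S\lambda_SV(S)$ subject to $\lambda\ge0$ and $\sum_{S\ni a}\lambda_S=1$. Set $p=1/\sum_S\lambda_S$ and $\mu=p\lambda$. ∎

A random coalition containing each area with probability *at most* $p$ can be made $p$-balanced by adding areas at random, which does not decrease its value. We use this in all lower bounds.

The second lemma applies the greedy construction of Edmonds [12].

**Lemma 2.** *Under substitutable links, each coalition $S$ has a vector $\pi^S\in\mathbb R^E$, vanishing outside $E^S$, such that*

$$
0\le\pi^S_e\le w_e,\qquad \sum_{e\in E}\pi^S_e=V(S),\qquad \sum_{e\in E^R}\pi_e^S\le V(R)\quad\forall R\subseteq A.
$$

*Proof.* Let $\chi$ be optimal for $S$. The function $F(J)=\sum_{a\in A}b_a(\chi^J_{E_a})$ on subsets of $E^S$ is submodular. It vanishes at $\emptyset$ and attains its maximum $V(S)$ at $E^S$.

Order the links in $E^S$, and let $\pi_e^S$ be the increase in $F$ when $e$ is added to its predecessors. These increases sum to $V(S)$. By submodularity,

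$$
0\le F(E^S)-F(E^S\setminus\{e\})\le\pi^S_e\le F(\{e\})\le w_e,
$$

and $\sum_{e\in J}\pi_e^S\le F(J)$ for all $J$. For $J=E^R\cap E^S$, the allocation $\chi^J$ is feasible for $R$ and leaves all other areas at their default. Hence $F(J)\le V(R)$. ∎

*Proof of Theorem 1.* Lemma 2 with $S=A$ gives $V\le W$. Fix a $p$-balanced $\mathbf S$, and define

$$
\bar\pi_e=\mathbb E\pi_e^{\mathbf S},\qquad U=\mathbb EV(\mathbf S)=\sum_e\bar\pi_e,\qquad s_e=\mathbb P(e\in E^{\mathbf S}).
$$

Both ends of $e$ lie outside $\mathbf S$ with probability $z_e=1-2p+s_e<1$.

Draw independent copies $\mathbf S_1,\mathbf S_2,\dots$. Let each area choose the first index $j$ for which $\mathbf S_j$ contains it, and let $R_j$ be the set of areas choosing $j$. Superadditivity and Lemma 2 give

$$
V\ge\sum_j\sum_{e\in E^{R_j}}\pi_e^{\mathbf S_j}. \tag{3}
$$

A nonzero term $\pi_e^{\mathbf S_j}$ is counted exactly when both ends of $e$ miss all earlier copies. This event is independent of $\mathbf S_j$, so

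$$
V\ge\sum_e\bar\pi_e\sum_{j\ge1}z_e^{j-1}=\sum_e\frac{\bar\pi_e}{2p-s_e}.
$$

The Cauchy–Schwarz inequality now yields $U^2\le V\,(2pU-\sum_es_e\bar\pi_e)$. Since $\bar\pi_e\le s_ew_e$, a second application yields

$$
\sum_es_e\bar\pi_e\ge\sum_{e:\,w_e>0}\frac{\bar\pi_e^2}{w_e}\ge\frac{U^2}W.
$$

Together, these give

$$
\frac UV+\frac UW\le2p, \tag{4}
$$

which also holds if $U=0$. Thus $U/p\le2VW/(V+W)$. Using (4) and $U\le V\le W$, we also obtain

$$
U-pV\le\frac U2\Big(1-\frac VW\Big)\le\frac V2\Big(1-\frac VW\Big).
$$

Lemma 1 completes the proof. ∎

The first-index rule is the correlated sampling method of Broder [8] and of Kleinberg and Tardos [9]. The additional ingredient here is the inequality $\bar\pi_e\le s_ew_e$. A link can contribute much of its bilateral gain only if its ends often deviate together, and such links are more likely to survive the sampling. Appendix B shows that neither substitutability nor the restriction to area-level constraints can be dropped.

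**Corollary 1.** *In every market (1) with substitutable links, $\epsilon^*\le W/8$. Moreover, there are strongly budget balanced and individually rational payments whose revealed utilities satisfy $u(S)\ge\frac12(1+V/W)\,V(S)$ for all $S$.*

*Proof.* The first claim follows from $V(W-V)\le W^2/4$. For the second, scale a minimizer for $\Lambda$, which is nonnegative, by $V/\Lambda$. ∎

Thus, if all admissible bid profiles have substitutable links and satisfy $w_e\le\bar w_e$, then $\bar\epsilon=\frac18\sum_e\bar w_e$ is a valid choice in [1].

### 2.3. Tightness of the bounds

**Theorem 2.** *Among markets (1) with substitutable links, the following hold.*

*(i) For each $k\ge3$, there is a market with $k$ areas and $V/W=1-2/k$ in which both bounds of Theorem 1 are equalities. For $k=4$, it has $\epsilon^*=W/8$.*

*(ii) For each $\rho\in(0,1)$, there is a sequence of markets with $V/W\to\rho$ and $\Lambda/V\to2/(1+\rho)$.*

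*(iii) For each $\rho\in[1/4,1)$, there is a sequence of markets with $V/W\to\rho$ and $\epsilon^*/V\to(1-\rho)/2$.*

The proof needs situations in which the first-index rule cannot be improved. Let $L,L'\subseteq[m]=\{1,\dots,m\}$ be random lists of labels. Independently for each label, it lies in both lists with probability $s$, only in $L$ with probability $p-s$, and only in $L'$ with probability $p-s$. A *choice rule* $f$ selects an element from every nonempty list. Its *agreement* is the probability that both lists are nonempty and $f(L)=f(L')$.

**Lemma 3.** *Every choice rule has agreement at most $s/(2p-s)$ in each of the following cases:*

*(a) $s=p^2$ and $0<p<1$;*

*(b) $s=2p-1$ and $5/8\le p<1$.*

Part (a), for independent lists, is due to Bavarian et al. [10, Lemma 1.5]. Their result does not cover negatively correlated lists, which are the ones needed for the least core. Part (b) is proved in Appendix A.

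*Proof of Theorem 2.* Give each area a nonempty list $L_a\subseteq[m]$, so that adjacent areas have intersecting lists. Give each link a weight $\omega_e\ge0$, and let $\chi'=0$. Area $a$ accepts an allocation if the nonzero shares on its links all equal $c/m$ for a single $c\in L_a$. It bids half the total weight of its links with nonzero share.

This market has substitutable links, and $w_e=\omega_e$. Its surplus is the maximum, over all choices of one label from each list, of the weight of the links whose ends agree. The coalition $S_c=\{a\mid c\in L_a\}$ obtains the full weight of $E^{S_c}$.

*(i)* Take the complete graph on $[k]$, with unit weights and $L_a=[k]\setminus\{a\}$. No label is available to all areas, so at least $k-1$ links disagree. Hence $V=V(S_c)=\binom{k-1}2$ and $W=\binom k2$. For uniformly random $c$, the coalition $S_c$ is $(1-1/k)$-balanced. Lemma 1 gives $\epsilon^*\ge V/k$ and $\Lambda\ge kV/(k-1)$, matching Theorem 1.

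*(ii), (iii)* Take $(p,s)$ as in Lemma 3. Set $\rho=s/(2p-s)$ and $p_m=p+m^{-1/3}$, with $m$ large. Create one area for each nonempty list of size at most $p_mm$. Join distinct intersecting lists $K,K'$ by a link of weight $\mathbb P(\{L,L'\}=\{K,K'\})$. This graph is connected through its two-element lists.

As $m\to\infty$, the lists $L,L'$ are distinct and intersect with probability tending to one, because $0<s<p$. By Chebyshev's inequality, they also satisfy the size limit with probability tending to one. Therefore,

$$
W\to1,\qquad \bar U:=\frac1m\sum_cV(S_c)=\frac{\mathbb E|L\cap L'|}m-o(1)\to s.
$$

For uniformly random $c$, each area lies in $S_c$ with probability at most $p_m$. Inequality (4) then gives $\liminf V\ge\rho$, while Lemma 3 gives $V\le\rho$. Hence $V\to\rho$, and Lemma 1 yields

$$
\frac\Lambda V\ge\frac{\bar U}{p_mV}\to\frac2{1+\rho},\qquad \frac{\epsilon^*}V\ge\frac{\bar U}V-p_m\to p-s. \tag{5}
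$$

In case (a), $\rho=p/(2-p)$ ranges over $(0,1)$. In case (b), $\rho=s$ ranges over $[1/4,1)$ and $p-s=(1-\rho)/2$. Theorem 1 supplies the matching upper bounds. ∎

### 2.4. Bounds from the surplus alone

With three areas, splitting the surplus equally shows that $\epsilon^*\le V/3$. On any network, Theorem 1 gives $\epsilon^*<V/2$. The next result places the worst case strictly between these two constants.

**Theorem 3.** *Let $\theta=(\sqrt{13}-1)/6<0.435$.*

*(i) Every market (1) with substitutable links satisfies $\epsilon^*\le\theta V$.*

*(ii) For every $\delta>0$, some market with quadratic bids (2) satisfies $\epsilon^*\ge(3/8-\delta)V$.*

*Proof.* *(i)* In the notation of the proof of Theorem 1, we must show that $U-pV\le\theta V$. This follows from (4) if $p\le\theta$, and from $U\le V$ if $p\ge1-\theta$. Assume $\theta<p<1-\theta$.

Let $I_a=\{j\le4\mid a\in\mathbf S_j\}$. Modify the first-index rule as follows: area $a$ chooses $2$ if $I_a=\{1,2\}$, and chooses $3$ if $I_a=\{2,3\}$ or $I_a=\{1,3,4\}$. Inequality (3) still holds.

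Fix a link $e$, and write $s=s_e$, $t=p-s$, and $z=1-p-t$. Condition on $\mathbf S_j$ being any set that contains both ends. Enumerating their memberships in the other copies, both ends choose $j$ with probability

$$
\begin{cases}
1-2p(1-p)+sz(s+z)+2t^3,& j=1,\\
z^3+2sz^2+s^2z+4tz^2+4t^2z+2stz+2t^3,& j=2,3,\\
z^{j-1},& j\ge4.
\end{cases}
$$

These probabilities sum to $1/(p+t)+6t(t-t_0)$, where $t_0=p(4-3p)/3$. The corresponding sum for the original rule is $1/(p+t)$. Using the modified rule with probability $\eta$ and the original rule otherwise, we obtain

$$
V\ge\sum_e\bar\pi_e\,\Phi(p-s_e),\qquad \Phi(t)=\frac1{p+t}+6\eta\,t(t-t_0).
$$

Choose $\eta=1/(6t_0(p+t_0)^2)$. This is less than one, since $p>0.4$ and $t_0>1/3$. The function $\Phi$ is convex on $t\ge0$, and $\Phi'(t_0)=0$. Thus $\Phi\ge1/(p+t_0)$, which gives $U-pV\le t_0V$.

Finally, $t_0$ is increasing in $p$ on $[0,2/3]$. It equals $\theta$ at $p=1-\theta$, because $3\theta^2+\theta=1$.

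*(ii)* By (5) with $p=5/8$ and $s=1/4$, we can fix a list market with $\bar U/V-p_m>3/8-\delta$. Replace each area by $N$ copies, and each link $e=(a,a')$ by the $N^2$ links between the copies of its ends. Give each new link an independent uniform label in $[m]$. Its weight is $\omega_e$ if the label lies in $L_a\cap L_{a'}$, and zero otherwise.

In (2), let both coefficients of a link equal its weight divided by $0.48$. The link then yields at most its weight, with equality at share $0.4$. Let the cross coefficient be $-M$ for links with different labels, and zero for links with equal labels. For large $M$, no optimal allocation uses two adjacent links with different labels. A coalition's value is therefore found by choosing a label from each member's list, so as to maximize the weight of its links whose label is chosen at both ends.

Fix such a choice for all copies. Its expected weight is $N^2/m$ times the mean weight obtained in the list market when each area follows an independent uniformly random copy of itself. This is at most $N^2V/m$. If all copies of the areas in $S_c$ choose $c$, their expected weight is $N^2V(S_c)/m$.

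By Hoeffding's inequality, each of these weights deviates from its mean by more than $N^{7/4}$ with probability $e^{-\Omega(N^{3/2})}$. There are $e^{O(N)}$ choices, so for large $N$ some outcome has no such deviation. By Lemma 1, the resulting market has a ratio of least core value to surplus of at least $\bar U/V-p_m-o(1)$. ∎

Rivest observed that a matching-based rule beats the first-index rule for equally sized lists that cover all labels and share exactly one [10, Theorem 1.6]. The modification in part (i) has the same spirit. It shows that the least core bound of Theorem 1 is not tight for $V/W<1-2\theta\approx0.131$, so some restriction on $\rho$ in Theorem 2(iii) is necessary.

## 3. An illustrative case study

We return to the three-area market of [1]. Its bilateral gains are $0.996$, $0.758$, and $0.822$, so $W\approx2.576$. Its surplus is $V\approx1.101$. Theorem 1 certifies $\epsilon^*\le0.316$, and the actual value is $0.124$.

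The estimate $\bar\epsilon=0.159$ in [1] comes from sampling the link coefficients in $[0,3]$ and the cross coefficients in $[-9,0]$. Within these ranges, set every link coefficient to $2.25$ and every cross coefficient to $-9$. The bids then sum to $4.5\,T(1-T)$, where $T$ is the sum of the three shares. Hence $V=1.125$ and $w_e=1.08$. Lemma 1 with a uniformly random pair of areas gives

$$
\epsilon^*\ge1.08-\tfrac23\cdot1.125=0.33.
$$

This is more than twice the sampled estimate, and it is close to the bound $0.368$ from Theorem 1. Over the whole coefficient range we have $w_e\le1.44$, so Corollary 1 certifies the choice $\bar\epsilon=0.54$.

In summary, for substitutable links and area-level constraints, the surplus and the bilateral gains determine the worst-case stabilizing payout over all networks. They also determine the worst-case least core value when $V\ge W/4$. The worst-case least core value for $V<W/4$ remains open, as do the exact worst cases within the quadratic family (2).

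## References

[1] O. Karaca, S. Delikaraoglou, M. Kamgarpour, A market-based approach for enabling inter-area reserve exchange, arXiv:2102.08690, 2021.

[2] M. Maschler, B. Peleg, L. S. Shapley, Geometric properties of the kernel, nucleolus, and related solution concepts, Math. Oper. Res. 4 (1979) 303–338.

[3] Y. Bachrach, E. Elkind, R. Meir, D. Pasechnik, M. Zuckerman, J. Rothe, J. S. Rosenschein, The cost of stability in coalitional games, arXiv:0907.4385, 2009.

[4] R. Meir, Y. Zick, E. Elkind, J. S. Rosenschein, Bounding the cost of stability in games over interaction networks, in: Proc. AAAI, 2013.

[5] N. Bousquet, Z. Li, A. Vetta, Coalition games on interaction graphs: a horticultural perspective, arXiv:1502.07713, 2015.

[6] V. V. Vazirani, The general graph matching game: approximate core, arXiv:2101.07390, 2021.

[7] U. Feige, M. Feldman, N. Immorlica, R. Izsak, B. Lucier, V. Syrgkanis, A unifying hierarchy of valuations with complements and substitutes, arXiv:1408.1211, 2014.

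[8] A. Z. Broder, On the resemblance and containment of documents, in: Compression and Complexity of Sequences, 1997, 21–29.

[9] J. Kleinberg, É. Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, J. ACM 49 (2002) 616–639.

[10] M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest, M. Sudan, The optimality of correlated sampling, arXiv:1612.01041, version of December 2016.

[11] L. S. Shapley, On balanced sets and cores, Naval Res. Logist. Quart. 14 (1967) 453–460.

[12] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, 1970, 69–87.

## Appendix A. Proof of Lemma 3(b)

The case $m=1$ is immediate, so let $m\ge2$. Set $q=1-p$ and $r=q/p\le0.6$. For distinct labels $i,c$, define

$$
g_c=\mathbb P(f(L)=c\mid c\in L),\qquad d_{ic}=\mathbb P(f(L)=c\mid i,c\in L),
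$$

$$
\sigma_c=\mathbb P(f(L)=f(L')=c\mid c\in L\cap L').
$$

The agreement is $s\Sigma$, where $\Sigma=\sum_c\sigma_c$. Since $2p-s=1$, we must prove $\Sigma\le1$. Order the labels so that $g_1\ge g_2\ge\cdots$.

**Basic inequalities.** The events $f(L)=c$ are disjoint, also when conditioned on $i\in L$. Since $1/p\le1.6$,

$$
\sum_cg_c\le1.6,\qquad \sum_{c\ne i}d_{ic}\le1.6(1-g_i). \tag{A.1}
$$

In particular, $g_c\le8/15$ for $c\ge3$. Also, $p(g_1+g_2)\le1-q^2$ gives $g_2\le(1+q)/2\le11/16$.

Write $\psi(g)=0.36g+0.64g^2$. We claim that

$$
\sigma_c\le\psi(g_c)-1.6\sum_{i\ne c}(g_c-d_{ic})^2, \tag{A.2}
$$

$$
\sigma_c\le0.84\,d_{ic}+0.16\,d_{ic}^2\qquad(i\ne c). \tag{A.3}
$$

Given $c\in L$, let $G$ be the indicator of $f(L)=c$, viewed as a function of the other labels. Expand $G$ in the orthonormal basis of products of the functions $\phi_i=(\mathbf 1[i\in L]-p)/\sqrt{pq}$. Since $\mathbb E[\phi_i(L)\phi_i(L')]=-r$, we have

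$$
\sigma_c=\sum_T(-r)^{|T|}\hat G(T)^2,\qquad \hat G(\emptyset)=g_c,\qquad \hat G(\{i\})=\frac{d_{ic}-g_c}{\sqrt r}.
$$

Let $v=g_c(1-g_c)$ and $\tau=\sum_{i\ne c}(g_c-d_{ic})^2$. By Parseval's identity, the squared coefficients with $|T|\ge2$ sum to $v-\tau/r\ge0$. Thus

$$
\sigma_c\le g_c^2+r^2v-(1+r)\tau.
$$

Because $\tau\le rv$, the function $x\mapsto x^2v-(1+x)\tau$ is nondecreasing for $x\ge r$. Replacing $r$ by $0.6$ proves (A.2).

For (A.3), write $d=d_{ic}$ and condition further on label $i$. With probability $1-s$, it lies in exactly one list, and that list selects $c$ with probability $d$. With probability $s$, it lies in both. The same expansion then bounds the probability that both lists select $c$ by $d^2+r^2d(1-d)$. Hence $\sigma_c\le d-s(1-r^2)d(1-d)$. Since $s(1-r^2)=(1-r)^2\ge0.16$, this proves (A.3).

**Three consequences.** We next show that

$$
\sigma_c\le0.36g_c+0.725\,g_cd_{1c}\qquad(c\ge2), \tag{A.4}
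$$

$$
\sigma_c\le0.9\,d_{ic}\qquad(g_c\le0.54,\ i\ne c), \tag{A.5}
$$

$$
\sigma_c\le0.08g_c+0.45d_{1c}+0.25d_{2c}\qquad(c\ge3). \tag{A.6}
$$

Inequality (A.4) follows from (A.2), because the form $0.96g^2-2.475gd+1.6d^2$ is positive definite.

If $d_{ic}\le3/8$, then (A.5) follows from (A.3). Otherwise, consider $h(g,d)=\psi(g)-1.6(g-d)^2-0.9d$. On the region $g\le0.54$, $d\ge3/8$, it increases in $g$ and decreases in $d$. Since $h(0.54,3/8)=-0.000036<0$, inequality (A.2) gives (A.5).

For (A.6), first suppose $\sigma_c\le0.36g_c$. Combine this inequality with (A.5) for $i=1$ and $i=2$, using the weights $2/9$, $1/2$, and $5/18$. The result is (A.6).

Otherwise $g_c>0$. Set $y_i=1-d_{ic}/g_c$ and $H=0.64-1.6(y_1^2+y_2^2)$. By (A.2), we have $0.36<\sigma_c/g_c\le0.36+g_cH$, so $H>0$. Using $g_c\le8/15$ and $\frac{64}{75}y^2\ge\beta y-\frac{75}{256}\beta^2$, we obtain

$$
\frac{\sigma_c}{g_c}\le0.36+\frac8{15}H\le0.78-0.45y_1-0.25y_2,
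$$

which is (A.6).

**A bound in terms of $g_1$ and $g_2$.** Suppose that $\sigma_c\le\gamma g_c+\beta_1d_{1c}+\beta_2d_{2c}$ for all $c\ge3$, with nonnegative coefficients. For $\{i,c\}=\{1,2\}$, inequality (A.2) gives

$$
\sigma_c\le\psi(g_c)-\beta_i(g_c-d_{ic})+\beta_i^2/6.4.
$$

Summing over all labels and applying (A.1) yields

$$
\begin{aligned}
\Sigma\le{}&\psi(g_1)+\psi(g_2)+\gamma(1.6-g_1-g_2)+\frac{\beta_1^2+\beta_2^2}{6.4}\\
&+\beta_1(1.6-1.6g_1-g_2)+\beta_2(1.6-g_1-1.6g_2).
\end{aligned}\tag{A.7}
$$

**Conclusion.** Since $g_2\le\min\{g_1,11/16\}$, the following six cases are exhaustive. Write $x=1-g_1$. In the last three cases, each convex quadratic is bounded by its values at the ends of the stated interval.

1. Let $g_1\le0.4$. By (A.1) and (A.2),
$$\Sigma\le1.6(0.36+0.64\cdot0.4)<1.$$

2. Let $g_1\ge0.72$. Use $\sigma_1\le\psi(g_1)$, and (A.3) with $i=1$ for the other labels. By (A.1),
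$$\Sigma\le\psi(1-x)+0.84(1.6x)+0.16(1.6x)^2=1-0.296x+1.0496x^2\le1.$$

3. Let $g_1\ge11/16$ and $g_2\le0.54$. Using (A.5) in place of (A.3),
$$\Sigma\le\psi(1-x)+1.44x=1-0.2x+0.64x^2\le1.$$

4. Let $g_1\in[0.4,11/16]$ and $g_2\le1/3$. By (A.4) and (A.1),
$$\Sigma\le0.576+0.64g_1^2+\tfrac{1.16}3(1-g_1)\le0.9994.$$

5. Let $g_1\in[0.4,11/16]$ and $g_2\in[1/3,0.56]$. By (A.6), we may take $(\gamma,\beta_1,\beta_2)=(0.08,0.45,0.25)$ in (A.7). Then
$$\Sigma\le1.2895+(0.64g_1^2-0.69g_1)+(0.64g_2^2-0.57g_2)\le1.2895-0.1718-0.1184<1.$$

6. Let $g_1\in[0.56,0.72]$ and $g_2\in[0.54,11/16]$. By (A.5), we may take $(\gamma,\beta_1,\beta_2)=(0,0.48,0.42)$ in (A.7). Then
$$\Sigma\le1.5036+(0.64g_1^2-0.828g_1)+(0.64g_2^2-0.792g_2)\le1.5036-0.2629-0.2410<1.$$

In every case $\Sigma\le1$. ∎

## Appendix B. The role of the assumptions

If either assumption is removed, $\epsilon^*/V$ can approach one.

*Complementary links.* We use pairwise intersecting coalitions, as in [3, 5]. Let the areas be the two-element subsets of $[m]$, with $m\ge3$. Join two areas if they share an element, and label the link by that element. Besides the default $0$, an area accepts two allocations and bids $1$ for each: share $1$ on all its links with one label, and share $0$ on its other links.

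Using any link with label $c$ forces every area containing $c$ to use that label. No two labels $c,c'$ can both be used, because of the area $\{c,c'\}$. Hence $V=m-1$, and the areas containing $c$ attain this value on their own. For uniformly random $c$, this coalition is $(2/m)$-balanced. Lemma 1 gives $\epsilon^*\ge(1-2/m)V$.

*A system-wide constraint.* On a ring of $n\ge3$ areas with $\chi'=0$, let $b_a=\frac12\sum_{e\in E_a}\chi_e$. Add the regulatory constraint $\sum_{e\in E}\chi_e\le1$ to (1). Then $V=1$, and every adjacent pair has value $1$. A uniformly random adjacent pair is $(2/n)$-balanced, so $\epsilon^*\ge(1-2/n)V$.
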